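# On the Exponential Benefit of Curvature in General Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with general utilities (RLGU) maximizes a function of the occupancy measure. Existing guarantees for large state spaces either restrict the transition kernel or need a function class that fits the occupancy measure of every policy met during learning. We show that the class only has to contain the optimal occupancy measure when the utility is curved, as entropy, KL imitation and entropy-regularized objectives are. The MDP is arbitrary, the class may be nonlinear, and no value function class or completeness condition is used. The learner needs samples from an unknown restart distribution that covers the optimal policy, and the ability to branch from states it has seen. For a class of dimension $m$ and mismatch coefficient $C$, a constrained maximum likelihood iteration finds an $\epsilon$-optimal policy from $\tilde{\mathcal O}(Cm\epsilon^{-1})$ trajectories, whatever the number of states. In contrast, with the same access, coverage and realizability, standard RL needs exponentially many samples in the horizon. A second exponential lower bound shows that branching cannot be dropped.

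## 1 Introduction

Many sequential decision problems are not described by a sum of rewards. Pure exploration maximizes the entropy of the occupancy measure (Hazan et al., 2019), and imitation minimizes its divergence from that of an expert (Ho and Ermon, 2016). RLGU treats such problems together (Zhang et al., 2020). It is usually regarded as harder than standard RL, because its pseudo-reward depends on an unknown distribution over all state-action pairs.

Barakat et al. (2025) address this difficulty by fitting the occupancy measure of the current policy by maximum likelihood estimation (MLE) in an $m$-dimensional class, and then taking a policy gradient (PG) step. They obtain global optimality from $\tilde{\mathcal O}(m\epsilon^{-4})$ samples. Two assumptions limit this result:

- The class must contain the occupancy measure of every iterate, including poor policies that the designer has no reason to model well.
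- The map from policy parameters to occupancy measures must have uniformly Lipschitz local inverses. As the authors note, this is difficult to verify beyond tabular policies.

The natural minimal requirement is that the class contains the solution. We ask whether this suffices.

**Main contributions.** The answer is yes for curved utilities and no for linear ones.

- We bound the distance from a candidate distribution to the optimal occupancy measure using only its fit to on-policy data and action values of the *uniform* policy (Theorem 1). One set of random walks therefore tests all candidates at once.
- We give an algorithm with sample complexity $\tilde{\mathcal O}(Cm\epsilon^{-1})$ when only the optimal occupancy measure is realizable (Theorem 2). It updates the policy a doubly logarithmic number of times. For entropy or KL utilities with log-linear classes, each update is a convex program.
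- We prove that the same problem is exponentially hard for linear utilities. It is also exponentially hard for curved utilities if trajectories cannot be branched (Theorem 3).

**Related Works.** Early guarantees for RLGU use Frank–Wolfe steps, duality or hidden convexity and are mainly tabular (Hazan et al., 2019; Zahavy et al., 2021; Zhang et al., 2020). Barakat et al. (2023) and Huang and Jiang (2024) approximate occupancy measures along the optimization path and prove stationarity for general utilities. Global guarantees are available for low-rank MDPs with density features (Huang et al., 2023), and for bilinear and linear MDPs at rate $\tilde{\mathcal O}(\epsilon^{-2})$ (Lin et al., 2026). Van der Laan and Kallus (2026) avoid completeness when evaluating a given policy through its occupancy ratio. Section 4.5 discusses the closest results in standard RL and the origins of our tools.

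**Notation.** The simplex over a finite set $\mathcal X$ is $\Delta(\mathcal X)$, and $\Delta^\circ(\mathcal X)$ is its strictly positive part. We write $h^2(\lambda,p)=\sum_x(\sqrt{\lambda(x)}-\sqrt{p(x)})^2$ and recall that $h^2\le\min\{2,\mathrm{KL}\}$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 Problem Formulation

**MDP with General Utility.** We consider an MDP $(\mathcal S,\mathcal A,\mathcal P,F,\rho,\gamma)$ with finite spaces and $|\mathcal A|\ge2$, in which every state is reachable from $\rho$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. A stationary policy $\pi$ has occupancy measure
$$\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,\pi}(s_t=s,a_t=a),$$
with state marginal $d^\pi$. Occupancy measures are exactly the nonnegative solutions of the affine Bellman flow equations (Puterman, 1994).

The goal is to maximize $F(\lambda^\pi)$ over all policies. We write $\pi^\star,\lambda^\star,d^\star,F^\star$ for the quantities attached to a maximizer, and $u$ for the uniform policy.

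**Access to the environment.** The learner knows $F$. It does not know $\mathcal P$, $\rho$, or the restart distribution $\mu\in\Delta(\mathcal S)$, which may equal $\rho$. One *call* returns a state drawn from $\rho$, from $\mu$, or from $\mathcal P(\cdot|s,a)$ for a previously observed $s$. A learner is *without branching* if it only requests transitions from the most recently returned state.

A *rollout* follows a policy, stops after each state-action pair with probability $1-\gamma$, and returns the last pair. Its mean length is $H$. A rollout of $\pi$ from $\rho$ returns a sample of $\lambda^\pi$.

**Curved utilities.** A distribution $p\in\Delta(\mathcal X)$ defines a policy $\pi_p(a|s)\propto p(s,a)$, whether or not it is an occupancy measure. The policy entropy and the corresponding divergence are
$$\mathcal H(\lambda)=-\langle\log\pi_\lambda,\lambda\rangle,\qquad \mathcal K(\lambda\|p)=\langle\log(\pi_\lambda/\pi_p),\lambda\rangle .$$
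The chain rule gives $\mathcal K\le \mathrm{KL}$. For $p\in\Delta^\circ(\mathcal X)$, define the *loss* of $p$ and the Bregman divergence of $F$ by
$$\ell_p(x)=F(p)+\langle\nabla F(p),\delta_x-p\rangle,\qquad D(\lambda,p)=\langle\ell_p,\lambda\rangle-F(\lambda).$$
Up to an additive constant, $\ell_p$ is the pseudo-reward $\nabla F(p)$.

**Assumption 1 (Curvature).** $F$ is continuous and concave on $\Delta(\mathcal X)$ and differentiable on $\Delta^\circ(\mathcal X)$. There are $0<\tau\le L$ such that, for all $\lambda\in\Delta(\mathcal X)$ and $p\in\Delta^\circ(\mathcal X)$,
$$\tau\,\mathcal K(\lambda\|p)\le D(\lambda,p)\le L\,\mathrm{KL}(\lambda\|p).$$

The following utilities satisfy it.

- **(E1) Exploration and imitation.** Let $F=-\mathrm{KL}(\cdot\|\bar\lambda)$ with $\bar\lambda>0$. Uniform $\bar\lambda$ gives the unsmoothed state-action entropy, up to a constant. Here $\ell_p=-\log(p/\bar\lambda)$, $D=\mathrm{KL}$ and $\tau=L=1$.
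- **(E2) Entropy-regularized RL.** Let $F=\langle r,\cdot\rangle+\tau\mathcal H$. Here $\ell_p=r-\tau\log\pi_p$, $D=\tau\mathcal K$ and $L=\tau$.
- **(E3) Smooth concave utilities with policy entropy.** Let $F=U+\tau\mathcal H$, where $U$ is concave and $L_U$-smooth for $\|\cdot\|_1$ or $\|\cdot\|_2$. Pinsker's inequality gives $L=L_U+\tau$.

## 3 An Error Bound from the Uniform Policy

We treat the loss $\ell_p$ as a reward and evaluate the uniform policy on it:
$$Q_p(s,a)=\mathbb E_u\Big[\sum_{t\ge0}\gamma^t\ell_p(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big].$$
Its advantage and its *spread* are
$$A_p(s,a)=Q_p(s,a)-\frac1{|\mathcal A|}\sum_{a'}Q_p(s,a'),\qquad \sigma_p(s)=\max_aQ_p(s,a)-\min_aQ_p(s,a).$$
Clearly $|A_p(s,a)|\le\sigma_p(s)$. The performance difference lemma (Kakade and Langford, 2002) states that, for every $\pi$,
$$\langle\ell_p,\lambda^\pi\rangle=\langle\ell_p,\lambda^u\rangle+\langle A_p,\lambda^\pi\rangle.\tag{1}$$

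**Theorem 1 (Error bound).** *Let Assumption 1 hold.*

*(i) We have $\lambda^\star>0$ and $\sigma_{\lambda^\star}\equiv0$. With $\ell_\star=\ell_{\lambda^\star}$, every policy satisfies $\langle\ell_\star,\lambda^\pi\rangle=F^\star$. In particular, $F^\star-F(\lambda^\pi)=D(\lambda^\pi,\lambda^\star)$.*

*(ii) For every $p\in\Delta^\circ(\mathcal X)$ and every policy $\pi$,*
$$D(\lambda^\star,p)\le\langle\ell_p-\ell_\star,\lambda^\pi\rangle+\sqrt{2\,\langle\sigma_p^2,\,d^\star+d^\pi\rangle}\;\,h(\lambda^\star,\lambda^\pi).\tag{2}$$

Three observations guide the algorithm.

- In (E1), the first term of (2) is the excess negative log-likelihood on data from $\pi$. Among candidates of zero spread, MLE on data from *any* policy therefore estimates $\lambda^\star$.
- The second term is a product of two errors. It shrinks as the policy collecting the data improves, which yields the rate $\epsilon^{-1}$.
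- Zero spread alone does not identify $\lambda^\star$. For the entropy, the uniform distribution has zero spread in every MDP.

*Proof.* (i) Reachability gives $\lambda^u>0$. For $t\in(0,1)$ let $p_t=(1-t)\lambda^\star+t\lambda^u$ and $\varphi(t)=F(p_t)$. The function $\varphi$ is concave and maximal at $0$, so $\varphi'\le0$. Hence
$$\tau\mathcal K(\lambda^u\|p_t)\le D(\lambda^u,p_t)=\varphi(t)+(1-t)\varphi'(t)-F(\lambda^u)\le F^\star-F(\lambda^u).$$
If $d^\star(s)>0$, then $\pi_{p_t}(\cdot|s)\to\pi^\star(\cdot|s)$ as $t\to0$. The left side stays bounded, so $\pi^\star(\cdot|s)>0$. A policy that plays every action at every state it visits reaches all states. Thus $\lambda^\star>0$.

It follows that $\lambda^\star+t(\lambda^\pi-\lambda^\star)$ is an occupancy measure for small $t$ of either sign. Optimality gives $\langle\nabla F(\lambda^\star),\lambda^\pi-\lambda^\star\rangle=0$, that is, $\langle\ell_\star,\lambda^\pi\rangle=F^\star$.

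Now let $\pi$ play $a$ at $s$ and be uniform elsewhere. Then (1) gives $d^\pi(s)A_{\lambda^\star}(s,a)=0$. The first visit to $s$ does not depend on the action at $s$, so $d^\pi(s)>0$. Hence $A_{\lambda^\star}\equiv0$ and $\sigma_{\lambda^\star}\equiv0$.

(ii) By (i) and (1),
$$D(\lambda^\star,p)=\langle\ell_p-\ell_\star,\lambda^\star\rangle=\langle\ell_p-\ell_\star,\lambda^\pi\rangle+\langle A_p,\lambda^\star-\lambda^\pi\rangle.\tag{3}$$
Write $\lambda^\star-\lambda^\pi=(\sqrt{\lambda^\star}+\sqrt{\lambda^\pi})(\sqrt{\lambda^\star}-\sqrt{\lambda^\pi})$ and apply the Cauchy–Schwarz inequality. ∎

## 4 Global Optimality with One Realizable Occupancy Measure

The learner is given a class $\Lambda=\{p_\omega:\omega\in\Omega\}\subseteq\Delta^\circ(\mathcal X)$ with $\Omega\subseteq\mathbb R^m$. A state density model and a policy model can be multiplied to form such a class, in which case $m$ counts the parameters of both.

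### 4.1 Challenges

Suppose that only $\lambda^\star$ lies in $\Lambda$. Then the class need not approximate the pseudo-reward of the current policy, and it need not contain the result of a policy improvement step. Importance weights are also unavailable, because the densities of $\mu$ and $d^\pi$ are unknown and not realizable.

Theorem 1 avoids these objects, but it asks us to control $\langle\sigma_p^2,\mu\rangle$ for all $p$ at once. A bad candidate may have a small spread on many states or a large spread on a few. We detect both cases by giving the $i$-th of $n$ sampled states about $n/i$ rollouts per action.

### 4.2 Constrained Occupancy Measure Estimation

**Assumption 2 (Function class).**

1. *(Regularity)* $\Omega\subseteq[-R,R]^m$ is compact, and $\|\ell_{p_\omega}-\ell_{p_{\omega'}}\|_\infty\le G\|\omega-\omega'\|_\infty$.
2. *(Boundedness)* There is a known $B\ge\tau$ such that, over all $p\in\Lambda\cup\{\lambda^\star\}$, the values of $\ell_p$ lie in one interval of length $B$, and $\tau\log(1/\pi_p)\le B$.
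3. *(Realizability of the optimum)* Some $p^\circ\in\Lambda$ satisfies $\|\ell_{p^\circ}-\ell_\star\|_\infty\le\zeta$.

If $\lambda^\star\in\Lambda$, then $\zeta=0$. No other member of $\Lambda$ has to be an occupancy measure.

**Assumption 3 (Coverage of the optimal policy).** $C=\|d^\star/\mu\|_\infty<\infty$.

**Proposed Algorithm.** For a sample size $n\ge2$ and a confidence level $\delta\in(0,1)$, set
$$T=1+\lceil\log_2\log_2n\rceil,\qquad \iota=\log\frac{8|\mathcal A|nT}{\delta},\qquad e_i=BH\sqrt{\frac{2\iota\, i}{n}} .$$

**Algorithm 1 (Constrained occupancy fitting).** Start from $\pi_0=u$. For $t=0,\dots,T-1$:

1. Draw $s_1,\dots,s_n$ independently from $\nu_t=\frac12(\mu+d^{\pi_t})$.
2. For each $i$ and $a$, run $\lceil n/i\rceil$ rollouts of $u$ from $(s_i,a)$. Let $\hat Q_p(i,a)$ be $H$ times the average of $\ell_p$ over the returned pairs. Let $\hat\sigma_p(i)=\max_a\hat Q_p(i,a)-\min_a\hat Q_p(i,a)$.
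3. Set $\Lambda_t=\{p\in\Lambda:\hat\sigma_p(i)\le2e_i\text{ for all }i\}$. If this set is empty, stop and return $\pi_t$.
4. Draw $x_1,\dots,x_n$ from $\lambda^{\pi_t}$ and choose $p_{t+1}\in\arg\min_{p\in\Lambda_t}\sum_i\ell_p(x_i)$.
5. Set $\pi_{t+1}=\pi_{p_{t+1}}$.

Return $\pi_T$.

The algorithm uses $\mathcal O(|\mathcal A|\,Tn\log n)$ rollouts and does not need to know $C$.

**Remark 1 (Computation).** Consider (E1) with $p_\omega=\bar\lambda\, e^{\phi^\top\omega}/Z(\omega)$ and convex $\Omega$. The normalizer cancels in $\hat\sigma_p$, so step 3 imposes linear inequalities on $\omega$. Step 4 is then exponential family MLE under linear constraints, which is a convex program. Like unconstrained MLE, it requires evaluating $Z(\omega)$. For general classes our guarantee is statistical.

**Remark 2 (No gradient step is needed).** In (E3), the problem linearized at $p$ is to maximize $\langle\nabla U(p),\lambda^\pi\rangle+\tau\mathcal H(\lambda^\pi)$. Up to a constant, this equals $\langle\ell_p,\lambda^\pi\rangle-\tau\mathcal K(\lambda^\pi\|p)$. If $\sigma_p\equiv0$, the first term does not depend on $\pi$, so $\pi_p$ solves the problem exactly.

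### 4.3 Global Optimality Guarantees

Define
$$\Gamma=m\log\Big(1+\frac{4RGn}{B}\Big)+\log\frac{4nT}{\delta},\qquad \varepsilon_n=\frac{\Gamma}{n}\Big(\frac{10^4\,C\iota^2B^2H^3}{\tau^2}+\frac{8L}{\tau}\Big).$$

**Theorem 2 (Curved utilities).** *Let Assumptions 1 to 3 hold and let $2n\zeta\le B$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathcal K(\lambda^\star\|\lambda^{\pi_T})\le6\varepsilon_n,\qquad F^\star-F(\lambda^{\pi_T})\le\frac{36\,LBH^2}{\tau}\,\varepsilon_n .$$

The proof is in Appendix A. The guarantee concerns the true utility of one stationary policy, compared with the best of all policies. When $\zeta>0$, taking $n=\lfloor B/(2\zeta)\rfloor$ gives an error proportional to $\zeta$, up to logarithms. The corollaries take $\zeta=0$.

**Corollary 1 (Exploration and imitation).** *In (E1), an $\epsilon$-optimal policy is found from $\tilde{\mathcal O}(C|\mathcal A|\,mB^3H^5\epsilon^{-1})$ rollouts.*

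**Corollary 2 (Entropy-regularized RL).** *In (E2), let an $m$-dimensional policy class contain $\pi^\star$, and let the losses $r-\tau\log\pi$ satisfy parts 1 and 2 of Assumption 2. Then $\tilde{\mathcal O}(C|\mathcal A|\,mB^3H^5\tau^{-2}\epsilon^{-1})$ rollouts suffice, with no model of state distributions or values.*

**Corollary 3 (Smooth concave utilities).** *Let $U$ be concave and $L_U$-smooth, and set $\tau=\epsilon/(2\log|\mathcal A|)$. Suppose that Assumptions 2 and 3 hold for $U+\tau\mathcal H$. Then a policy that is $\epsilon$-optimal for $U$ is found from $\tilde{\mathcal O}(C|\mathcal A|\,m\,\epsilon^{-3})$ rollouts, up to factors polynomial in $B$, $H$ and $L_U$.*

The order $m/\epsilon$ in Corollary 2 is already needed in KL-regularized contextual bandits (Zhao et al., 2024).

**Remark 3 (One non-adaptive round).** Run one round, with $\nu_0$ replaced by $\mu$. Since $\langle A_p,\lambda^u\rangle=0$, identity (3) and Lemmas 3 and 4 below give $D(\lambda^\star,p_1)=\tilde{\mathcal O}(BH\sqrt{Cm/n})$ for $n\ge m$. At this slower rate, the data are uniform random walks that do not depend on $F$ and branch only at their starting states.

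### 4.4 Necessity of Curvature and Branching

**Theorem 3 (Exponential lower bounds).** *For each integer $k\ge6$ there are two families of MDPs with $|\mathcal A|=2$ and $H=4k$. Within a family, the MDPs share the state space, the utility and a class $\Lambda\subseteq\Delta(\mathcal X)$ of size $2^k$. In every MDP, $\Lambda$ contains an optimal occupancy measure, and this measure satisfies $\|d^\star/\mu\|_\infty\le2$.*

*(i) In the first family, $F$ is linear with rewards in $\{0,1\}$. Every learner that makes at most $2^{k-4}$ calls, even with branching, has expected optimality gap at least $1/50$ on some MDP of the family.*

*(ii) In the second family, Assumptions 1 and 2 hold with $\tau=1$, $m=k$, $\zeta=0$, and $L,B,G,R$ polynomial in $k$. The same lower bound holds for every learner without branching.*

Algorithm 1 solves the second family with polynomially many calls. Part (i) shows that no analogue of Theorem 2 holds for standard RL. It also explains why Corollary 3 asks for the *regularized* optimum to be realizable. Part (ii) applies to every PG method that uses ordinary trajectories, whatever its critic.

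Both constructions hide a string of $k$ actions that biases a final random sign. Restarts cover the optimal policy but carry no bias, so they do not reveal the string. The proof is in Appendix B.

### 4.5 Novelty and Comparison to Prior Work

**Comparison to Barakat et al. (2025) and Lin et al. (2026).** Relative to the former, we remove realizability along the optimization path and the inversion assumption. We allow unsmoothed entropies, and the rate improves from $\epsilon^{-4}$ to $\epsilon^{-1}$ for curved utilities. The latter work needs no restarts but assumes linear transitions, while our kernel is arbitrary. Neither work uses branching. Theorem 3(ii) shows that it cannot be avoided under our assumptions.

**Comparison to standard RL.** The closest positive results under realizability of the optimum also model a value function. Zhan et al. (2022) realize both a regularized optimal density ratio and a value function. Mhammedi et al. (2024) combine resets with a realizable optimal value function. Foster et al. (2025) exploit KL regularization and resets with a linear optimal action-value function. For policy classes alone, Krishnamurthy et al. (2025) prove exponential lower bounds for agnostic learning. Li (2026) shows that restarts and a realizable optimal policy are not sufficient. Theorem 3(i) allows branching and a realizable optimal occupancy measure as well, under single-policy coverage. Corollary 2 shows that realizing the entropy-regularized optimum removes this barrier.

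**Origins of the tools.** The loss $\ell_p$ is the proper scoring rule of Savage (1971). That a maximum entropy distribution has constant expected loss over the feasible set is classical (Csiszár, 1975; Grünwald and Dawid, 2004). In (E2), this property corresponds to path consistency (Nachum et al., 2017). Branching is the vine sampling of Schulman et al. (2015), and our allocation of rollouts follows an idea of Levin (1987). Lemma 2 is an instance of the central condition of van Erven et al. (2015). Hiding latent states behind random names is a standard lower bound device (Foster et al., 2022; Krishnamurthy et al., 2025). Our contributions are the error bound (2), the resulting algorithm and guarantee, and the two separations.

## 5 Conclusion

For a curved utility, all policies earn the same return under the optimal pseudo-reward. Random walks can test this property for a whole function class at once, so one realizable occupancy measure suffices for global optimality. Linear utilities are exponentially harder under the same conditions. Our guarantee still requires coverage of the optimal policy and measures misspecification in sup norm, and we have not optimized its dependence on the horizon.

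## Appendix A: Proofs for Section 4.3

We write $Z_p=\ell_p-\ell_\star$, so that $|Z_p|\le B$ for $p\in\Lambda$.

### A.1 Deterministic inequalities

Since $\lambda\le2\lambda^\star+2(\sqrt\lambda-\sqrt{\lambda^\star})^2$, every $f\ge0$ satisfies
$$\langle f,\lambda\rangle\le2\langle f,\lambda^\star\rangle+2\|f\|_\infty\,h^2(\lambda^\star,\lambda).\tag{4}$$

**Lemma 1.** *For strictly positive policies $\pi$ and $\pi'$,*
$$\mathrm{KL}(\lambda^\pi\|\lambda^{\pi'})\le H\,\mathcal K(\lambda^\pi\|\lambda^{\pi'}),\qquad \mathcal K(\lambda^\pi\|\lambda^\star)\le\frac{6BH}{\tau}\,\mathcal K(\lambda^\star\|\lambda^\pi).$$

*Proof.* By the chain rule, the KL divergence between the laws of the two stopped trajectories is
$$\sum_t\gamma^t\,\mathbb E_\pi\,\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi'(\cdot|s_t)\big)=H\,\mathcal K(\lambda^\pi\|\lambda^{\pi'}).$$
Data processing gives the first claim.

For the second, let $b=B/\tau\ge1$. For $w\le b$ we have
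$$we^w-e^w+1\le(1+b)(e^w-1-w).$$
Indeed, both sides and their first derivatives vanish at $0$, and the second derivatives satisfy $(1+w)e^w\le(1+b)e^w$.

Take $w=\log(\pi/\pi^\star)\le b$ and average under $\pi^\star(\cdot|s)$. This gives
$$f(s):=\mathrm{KL}\big(\pi(\cdot|s)\|\pi^\star(\cdot|s)\big)\le(1+b)\,\mathrm{KL}\big(\pi^\star(\cdot|s)\|\pi(\cdot|s)\big).$$
Also $0\le f\le b$. By (4) and the first claim,
$$\mathcal K(\lambda^\pi\|\lambda^\star)\le\big(2(1+b)+2bH\big)\,\mathcal K(\lambda^\star\|\lambda^\pi)\le 6bH\,\mathcal K(\lambda^\star\|\lambda^\pi).\qquad∎$$

**Lemma 2.** *Every $p\in\Lambda$ satisfies $\langle Z_p^2,\lambda^\star\rangle\le(2L+B)\,D(\lambda^\star,p)$.*

*Proof.* For every $\lambda\in\Delta(\mathcal X)$,
$$\langle Z_p,\lambda\rangle=D(\lambda,p)-D(\lambda,\lambda^\star)\ge-L\,\mathrm{KL}(\lambda\|\lambda^\star).$$
Choosing $\lambda\propto\lambda^\star e^{-Z_p/L}$ gives $\langle e^{-Z_p/L},\lambda^\star\rangle\le1$.

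For $y\le B/L$ we have $e^{-y}\ge1-y+y^2/(2+B/L)$. This follows from the Taylor series when $y\le0$, and from $e^{-y}\ge(2-y)/(2+y)$ when $y\ge0$. Take $y=Z_p/L$, average under $\lambda^\star$, and use $\langle Z_p,\lambda^\star\rangle=D(\lambda^\star,p)$. ∎

### A.2 Analysis of one round

Partition $[-R,R]^m$ into cubes of side at most $B/(2nG)$, and keep one point of $\Omega$ from each cube that meets it. This gives a net $\mathcal N\subseteq\Lambda$ with $|\mathcal N|e^{-\Gamma}\le\delta/(4nT)$. Each $p\in\Lambda$ has a neighbor $\bar p\in\mathcal N$ with $\|\ell_p-\ell_{\bar p}\|_\infty\le B/(2n)$.

If two losses are within $B/(2n)$, their true spreads differ by at most $BH/n\le e_1$, and so do their empirical spreads. This applies to the pairs $(p,\bar p)$ and $(p^\circ,\lambda^\star)$. Probabilities below are conditional on the earlier rounds.

**Lemma 3.** *Whatever the distribution $\nu_t$, with probability at least $1-\delta/(2T)$ we have $p^\circ\in\Lambda_t$ and*
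$$\langle\sigma_p^2,\nu_t\rangle\le150\,B^2H^2\iota^2\,\Gamma/n\qquad\text{for all }p\in\Lambda_t.$$

*Proof.* Fix $p\in\Lambda\cup\{\lambda^\star\}$. Given $s_i$, the estimate $\hat Q_p(i,a)$ averages at least $n/i$ independent variables with mean $Q_p(s_i,a)$ and range $BH$. Hoeffding's inequality at accuracy $e_i/2$ and a union bound over actions give
$$\mathbb P\big(|\hat\sigma_p(i)-\sigma_p(s_i)|>e_i\,\big|\,s_i\big)\le2|\mathcal A|e^{-\iota}=\frac{\delta}{4nT}\le\frac12.\tag{5}$$
Since $\sigma_{\lambda^\star}\equiv0$, with probability at least $1-\delta/(4T)$ we have $\hat\sigma_{\lambda^\star}(i)\le e_i$ for all $i$. In that case $p^\circ\in\Lambda_t$.

Call a pair $(\bar p,i)\in\mathcal N\times\{1,\dots,n\}$ *bad* if $\nu_t(\sigma_{\bar p}>4e_i)>2\Gamma/i$. For a bad pair, the events $\{\hat\sigma_{\bar p}(j)>3e_i\}$, $j\le i$, are independent. By (5) and $e_j\le e_i$, each has probability at least $\Gamma/i$. The probability that none occurs is at most $e^{-\Gamma}$.

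With probability at least $1-\delta/(4T)$, one of these events therefore occurs for every bad pair. Suppose this holds, and let $p\in\Lambda_t$. Its neighbor satisfies $\hat\sigma_{\bar p}(j)\le2e_j+e_1\le3e_i$ for all $j\le i$, so no pair $(\bar p,i)$ is bad. Hence
$$\nu_t(\sigma_p>5e_i)\le2\Gamma/i\qquad\text{for all }i\le n.$$
Let $Y=\sigma_p^2/(25e_1^2)$. We have $Y\le n$ because $\sigma_p\le BH$, and $e_i^2=ie_1^2$. Thus
$$\langle Y,\nu_t\rangle\le1+\sum_{i=1}^n\nu_t(Y>i)\le1+2\Gamma(1+\log n)\le3\Gamma\iota .$$
Multiply by $25e_1^2=50B^2H^2\iota/n$. ∎

**Lemma 4.** *With probability at least $1-\delta/(4T)$, if $p^\circ\in\Lambda_t$ then $p=p_{t+1}$ satisfies*
$$\langle Z_p,\lambda^{\pi_t}\rangle\le\sqrt{\frac{2\Gamma}{n}\langle Z_p^2,\lambda^{\pi_t}\rangle}+\frac{4B\Gamma}{n}.$$

*Proof.* Bernstein's inequality and a union bound give, for all $\bar p\in\mathcal N$,
$$\langle Z_{\bar p},\lambda^{\pi_t}\rangle\le\frac1n\sum_iZ_{\bar p}(x_i)+\sqrt{\frac{2\Gamma}{n}\langle Z_{\bar p}^2,\lambda^{\pi_t}\rangle}+\frac{4B\Gamma}{3n}.$$
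Replacing the neighbor $\bar p$ by $p$ costs at most $B/n+\sqrt{2\Gamma/n}\,B/(2n)$. By step 4,
$$\frac1n\sum_iZ_p(x_i)\le\frac1n\sum_iZ_{p^\circ}(x_i)\le \frac{B}{2n}.$$
Since $\Gamma\ge1$, the additive terms total at most $4B\Gamma/n$. ∎

### A.3 Proof of Theorem 2

With probability at least $1-\delta$, the conclusions of Lemmas 3 and 4 hold in every round. We work on this event and write
$$D_t=D(\lambda^\star,p_t),\quad h_t=h(\lambda^\star,\lambda^{\pi_t}),\quad K_t=\mathcal K(\lambda^\star\|\lambda^{\pi_t}),\quad v=\frac{600\,CB^2H^2\iota^2\Gamma}{n}.$$
Let $p=p_{t+1}$. Since $C\ge1$, we have $d^\star+d^{\pi_t}\le2C\nu_t$. Inequality (2) and Lemma 3 give
$$D_{t+1}\le\langle Z_p,\lambda^{\pi_t}\rangle+\sqrt v\,h_t .$$
Inequality (4) and Lemma 2 give $\langle Z_p^2,\lambda^{\pi_t}\rangle\le2(2L+B)D_{t+1}+2B^2h_t^2$. We substitute this into Lemma 4 and use $2B\sqrt{\Gamma/n}\le\sqrt v$:
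$$D_{t+1}\le2\sqrt{(2L+B)D_{t+1}\Gamma/n}+2\sqrt v\,h_t+4B\Gamma/n .$$
The first term on the right is at most $D_{t+1}/2+2(2L+B)\Gamma/n$. Therefore
$$D_{t+1}\le4\sqrt v\,h_t+(8L+12B)\Gamma/n .\tag{6}$$

The distributions $p_{t+1}$ and $\lambda^{\pi_{t+1}}$ define the same policy, so Assumption 1 gives $\tau K_{t+1}\le D_{t+1}$. Lemma 1 gives $h_t^2\le H\min\{2,K_t\}$. Because $B\ge\tau$, both $16vH/\tau^2$ and $(8L+12B)\Gamma/(\tau n)$ are at most $\varepsilon_n$. Hence (6) implies
$$K_{t+1}\le\sqrt{\varepsilon_n\min\{2,K_t\}}+\varepsilon_n .$$

Let $y_t=\max\{1,\min\{2,K_t\}/(4\varepsilon_n)\}$. Then $K_{t+1}\le4\varepsilon_n\sqrt{y_t}$, and so $y_{t+1}\le\sqrt{y_t}$. Since $\varepsilon_n\ge8/n$, we have $y_0\le n$. The choice of $T$ gives $y_{T-1}\le2$, and thus $K_T\le6\varepsilon_n$.

Finally, Theorem 1(i), Assumption 1 and Lemma 1 give
$$F^\star-F(\lambda^{\pi_T})=D(\lambda^{\pi_T},\lambda^\star)\le LH\,\mathcal K(\lambda^{\pi_T}\|\lambda^\star)\le\frac{6LBH^2}{\tau}K_T.\qquad∎$$

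### A.4 Proofs of the corollaries

Corollary 1 is the case $\tau=L=1$.

For Corollary 2, pair each policy with the uniform state distribution. The loss depends on $p$ only through $\pi_p$, so $\zeta=0$. Apply Theorem 2 with $L=\tau$.

For Corollary 3, let $F=U+\tau\mathcal H$. Theorem 1(i), Pinsker's inequality and Lemma 1 give
$$F^\star-F(\lambda^{\pi_T})\le\frac{L_U}2\|\lambda^{\pi_T}-\lambda^\star\|_1^2+\tau\mathcal K(\lambda^{\pi_T}\|\lambda^\star)\le(L_U+6B)HK_T .$$
This is at most $\epsilon/2$ for $n=\tilde{\mathcal O}(Cm\tau^{-2}\epsilon^{-1})$, up to factors polynomial in $B,H,L_U$. Since $0\le\tau\mathcal H\le\epsilon/2$, the output is $\epsilon$-optimal for $U$. ∎

## Appendix B: Proof of Theorem 3

### B.1 The common construction

Let $\mathcal A=\{\pm1\}$ and $\gamma=1-1/(4k)$. Fix rationals $\beta\in(0,1)$ and $q\in(0,1]$. The state space begins with layers $0,\dots,k$, and $\rho$ is uniform on layer $0$.

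Each state of layer $j$ has a hidden *type* in the set $\mathcal F_j$ of functions $\{\pm1\}^{k-j}\to\{\pm1\}$. A type in layer $k$ is just a sign $z$. Layer $j$ has $M|\mathcal F_j|$ states.

An MDP of the family is specified by a string $\theta\in\{\pm1\}^k$ and an assignment of types. In the assignment, exactly $Mw_j(f)$ states of layer $j$ have type $f$, where
$$w_j(f)=1+\beta q^j f(\theta_{j+1},\dots,\theta_k).$$
These weights average to $1$ over $\mathcal F_j$. The integer $M$ makes all counts integral and will be taken large. For $j<k$, action $a$ at a state of type $f$ leads to a uniformly random state of type $f(a,\cdot)$ in layer $j+1$.

Let $\pi_\theta$ play $\theta_{j+1}$ with probability $q$ in layer $j<k$. We claim that *under $\pi_\theta$, the state at time $j\le k$ is uniform on layer $j$.* This holds for $j=0$. Suppose it holds for $j$, so that the type has law $w_j/|\mathcal F_j|$.

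- After action $\theta_{j+1}$, the next type $g$ has law $\big(1+\beta q^jg(\theta_{j+2},\dots,\theta_k)\big)/|\mathcal F_{j+1}|$.
- After the other action, the next type is uniform.

The mixture is $w_{j+1}/|\mathcal F_{j+1}|$, which proves the claim. In particular, $\mathbb E_{\pi_\theta}[z]=\beta q^k$.

In both families, it follows that $\lambda_\theta:=\lambda^{\pi_\theta}$ depends on $\theta$ but not on the assignment. We take $\Lambda=\{\lambda_\theta:\theta\in\{\pm1\}^k\}$.

The restart distribution is $\mu=(1-\gamma)\sum_t\gamma^t\mu_t$. For $t\le k$, the distribution $\mu_t$ picks a uniform type in $\mathcal F_t$ and then a uniform state of that type. As $w_t\le2$, the law of $s_t$ under $\pi_\theta$ is at most $2\mu_t$. For $t>k$ we will choose $\mu_t$ with the same property, independently of $\theta$ and of the assignment. This gives $\|d^{\pi_\theta}/\mu\|_\infty\le2$.

### B.2 The two families

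**First family.** Take $q=1$ and $\beta=1-2^{-k}$. From layer $k$, under either action:

- Sign $+1$ leads through a corridor of $k+1$ states to an absorbing goal.
- Sign $-1$ leads to the root of a binary tree of depth $k$, in which actions select children. Leaf $\theta$ leads to the goal, and all other leaves lead to an absorbing sink.

The reward is $1$ at the goal and $0$ elsewhere. The policy $\pi_\theta$ follows $\theta$ in the tree and plays $+1$ at the remaining states. It reaches the goal surely, and the goal can only be entered at time $2k+2$. So $\pi_\theta$ is optimal and $F^\star=\gamma^{2k+2}\ge5/12$.

For $k<t\le2k+1$, let $\mu_t$ put half of its mass on the corresponding corridor state and spread the rest uniformly over the corresponding level of the tree. For later $t$, let $\mu_t$ be the point mass at the goal. The factor $2$ holds because $\pi_\theta$ enters the tree with probability $2^{-k-1}$, and each level has at most $2^k$ nodes.

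**Second family.** Take $q=1-1/k$ and $\beta=1/2$. Add absorbing states $(j,\pm1)$ for $j=0,\dots,k$. Under either action, a state of layer $k$ with sign $z$ moves to $(0,z)$ with probability $1/2$. For each $j\ge1$, it moves to $(j,\theta_jz)$ with probability $1/(2k)$.

The policy $\pi_\theta$ is uniform in layer $k$ and at absorbing states, so $\lambda_\theta>0$. For $t>k$, let $\mu_t$ be the law of the absorbing state when $z$ is uniform. It does not depend on $\theta$, and the factor $2$ holds.

For $j=1,\dots,k$, let $c_j=(1-\gamma)\gamma^{j-1}$, which is the mass of layer $j-1$ under any policy. Writing $d$ for the state marginal of $\lambda$, define the linear functionals
$$x_j=\frac1{c_j}\sum_{s\in\text{layer }j-1}\sum_aa\,\lambda(s,a),\qquad y_j=\frac{2k\,[d(j,1)-d(j,-1)]}{\gamma^{k+1}},\qquad y_0=\frac{2\,[d(0,1)-d(0,-1)]}{\gamma^{k+1}}.$$
For an occupancy measure, $x_j$ is the mean of the $j$-th action, $y_0=\mathbb E[z]$, and $y_j=\theta_jy_0$.

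Set $\kappa=\frac12\log(k-1)$ and $\alpha=(\kappa+2q-1)/(\beta q^k)$. The utility is
$$F=U+\mathcal H,\qquad U=\sum_{j=1}^kc_j\Big(\alpha\kappa\,y_0-\tfrac12(x_j-\alpha y_j)^2\Big).$$
The function $U$ does not depend on $\theta$. It is a concave quadratic whose coefficients are polynomially bounded in $k$. So (E3) applies with $\tau=1$ and polynomial $L$. Since $\pi_\theta\ge1/k$, Assumption 2 holds with $\Omega=\{\pm1\}^k$, $R=1$ and polynomial $G=B$, once we show that $\lambda_\theta$ is optimal.

On occupancy measures, completing the square and using $\theta_jy_j=y_0$ gives
$$U=\text{const}+\kappa\sum_jc_j\theta_jx_j-\tfrac12\sum_jc_j(x_j-\alpha y_j+\kappa\theta_j)^2 .$$
At $\lambda_\theta$ we have $x_j=(2q-1)\theta_j$ and $y_j=\beta q^k\theta_j$, so all the squares vanish.

In layer $j-1$ we have $\log\pi_\theta(a|s)=\kappa\theta_ja+\frac12\log(q(1-q))$. At all remaining states $\log\pi_\theta=-\log2$. Since the layer masses do not depend on the policy,
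$$\kappa\sum_jc_j\theta_jx_j+\mathcal H(\lambda)=\text{const}-\mathcal K(\lambda\|\lambda_\theta).$$
Every policy therefore satisfies
$$F(\lambda_\theta)-F(\lambda^\pi)\ge\mathcal K(\lambda^\pi\|\lambda_\theta)\ge\tfrac12\sum_jc_j\big(2q-1-\theta_jx_j(\lambda^\pi)\big)^2,\tag{7}$$
where the last step uses the inequalities of Pinsker and Jensen. In particular, $\lambda_\theta$ is optimal.

### B.3 Indistinguishability

Draw $\theta$ uniformly, and then draw the assignment uniformly. Let the learner make $N\le2^{k-4}$ calls, and then run its output policy for one evaluation episode from $\rho$. The *record* consists of the learner's randomness and all calls, states and actions, including those of the evaluation episode. We compare the true environment with two others.

**The anonymous environment.** Here each draw into a layer receives a type according to the rules above. It also receives a fresh name, chosen uniformly among the unused states of that layer and independently of the type.

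To compare it with the true environment, view the assignment as a random bijection from pairs (type, copy index) to states, and reveal this bijection as pairs are drawn. The two environments can be coupled to agree until some pair is drawn twice. There are at most $N+k+1$ draws into layers, and each type has at least $M(1-\beta)$ copies. A repetition therefore has probability at most $(N+k+1)^2/(M(1-\beta))$. We choose $M$ so that this is at most $0.01$.

**The blind environment.** This is the anonymous environment with two changes. Draws from $\rho$ receive a uniform type. In the first family, all leaves lead to the sink.

*In the blind environment, the record is independent of $\theta$.* In the first family, none of the rules involves $\theta$. In the second family, only the transition out of layer $k$ does. Without branching, each episode starts from a fresh draw and makes this transition at most once. Its sign $z$ is uniform and independent of everything observed earlier. So the absorbing state has law $\mu_{k+1}$ for every $\theta$.

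Say that a step *probes* a string $y\in\{\pm1\}^k$ in either of the following cases:

- It reaches layer $k$ along the action sequence $y$ from a state drawn from $\rho$.
- In the first family, it acts at leaf $y$.

In the anonymous environment, a type drawn from $\rho$ has independent values, all uniform except the value at $\theta$. We couple it with the blind type so that the two agree away from $\theta$. The two records then agree until $\theta$ is probed.

The record determines the probed strings, and there are at most $N+2$ of them. By independence, the blind record probes $\theta$ with probability at most $(N+2)2^{-k}$. Consequently, the joint laws of $\theta$ and the record in the true and blind environments are within total variation distance
$$0.01+(N+2)2^{-k}\le0.105 .$$

### B.4 End of the proof

In the first family, the blind evaluation episode reaches the goal with probability $1/2$. The true one therefore does so with probability at most $0.605$. The expected gap is at least $0.395\,F^\star>1/50$.

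In the second family, let $a_j$ be the $j$-th action of the evaluation episode. In the blind environment $\mathbb E[\theta_ja_j]=0$, so in the true one $\mathbb E[\theta_jx_j]=\mathbb E[\theta_ja_j]\le0.21$. We also have $2q-1\ge2/3$ and $\sum_jc_j=1-\gamma^k\ge1-e^{-1/4}>0.22$. By (7) and Jensen's inequality, the expected gap is at least
$$\tfrac12\cdot0.22\cdot0.45^2>1/50 .$$

Both bounds hold on average over the family, and hence for at least one of its MDPs. ∎
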